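# Trading Passes for Memory in Learning Partially Observable Action Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor polynomial in the number of actions, the memory needed to learn always-executable STRIPS actions from a partially observed trace that can be read $p$ times. Suppose there are $n$ fluents and $m$ actions, and every fluent is observed at least once in $k$ steps, where $2\le k\le\infty$ and $1\le p\le m$. Then finding one consistent action model takes between $\Omega(n\beta/m^3)$ and $O(nm^4\beta)$ bits, where $\beta=\sum_{j\le k}\binom{\lceil m/p\rceil}{j}$. Thus, $p$ passes in effect divide the number of actions by $p$. With no assumption on the frequency of observations, $\beta=2^{\lceil m/p\rceil}$. Our algorithm is deterministic and takes exponential time. The lower bound holds for randomized algorithms with unlimited time. The same bounds, with $n=1$, hold for Horn satisfiability. If conditional effects or action failures are allowed, and observations may be arbitrarily sparse, then $\Omega(2^{m/4}/p)$ bits are necessary.

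## 1 Introduction

An agent that sees the world only occasionally may be unable to interpret an observation when it arrives. For example, it may press two switches and later find a lamp lit. Which switch was responsible may become clear only much later. The agent can hold such unresolved evidence in working memory, or it can discard the evidence and read its log again.

Amir [1] takes the first route. His algorithm for *simultaneous learning and filtering* (SLAF) maintains a formula describing all consistent action models. For always-executable STRIPS actions, the formula has size $n\cdot m^{O(k)}$ when each fluent is observed every $k$ steps. It is natural to hope that the exponent in $k$ comes from keeping *all* models, or from reading the trace only *once*.

In this paper we drop both requirements and determine how much is gained. Asking for a single model gains at most a polynomial factor in $m$. Rereading the trace gains much more: up to a polynomial factor, $p$ passes with $m$ actions cost as much as one pass with $m/p$ actions. The degree of this polynomial does not depend on $n$, $k$ or $p$.

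First, we translate a trace into a stream of Horn-like rules. Then we present our main contribution, a $p$-pass algorithm for the closure of such a stream. Forward chaining may need $\Theta(m)$ passes. The obvious way to speed it up is to store every rule that lacks at most $m/p$ premises. For $p\ge2$ there can be $2^{\Theta((m/p)\log p)}$ such rules, and for $k\le m/p$ this method discards nothing. Our algorithm instead *presumes* conclusions that it has not derived. Each pass gives an upper estimate of the closure, and a counting argument shows that one of the $p$ estimates is exact. Finally, we prove a lower bound that matches up to the polynomial factor, and show that the trade-off fails for the two broader action classes of [1].

Previous exact algorithms for SLAF [1, 2, 12] make one pass. Their space bounds either grow with the trace or assume frequent observations. Streaming satisfiability for fixed constraint languages has recently been characterized for one pass [5, 13]. Multi-pass algorithms for low-dimensional linear programming [4] use a number of passes at least proportional to the dimension, whereas our range is $p\le m$. Multi-pass lower bounds are known for related propagation problems on graphs [3]. We know of no earlier streaming algorithm that attains our trade-off, for action models or for Horn formulae.

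Several ingredients are borrowed. The tractability behind Lemma 4 is essentially known from work on equations over finite monoids [9]. Our counting argument is related to the halving algorithm [10] and to the use of hard-core weights for hypergraph containers [6]. Lemma 10 adapts the standard analysis of pointer chasing [7, 11, 14].

## 2 Learning from a Replayed Trace

Let $\mathcal P$ be a set of $n$ fluents and $\mathcal A$ a set of $m$ actions. An always-executable STRIPS *model* $R$ gives each action $a$ and fluent $f$ an effect $R(a,f)\in\{0,1,\circ\}$. The effects $0$ and $1$ set $f$ to that value, and $\circ$ keeps $f$ unchanged.

A *trace* is a sequence $o_0,a_1,o_1,\dots,a_T,o_T$ of actions and observations. Each observation is a satisfiable, possibly empty, conjunction of literals. A model is *consistent* with the trace if its execution from some initial state satisfies all the observations. The trace has *gap at most $k$* if every fluent appears in at least one of any $k$ consecutive observations. The value $k=\infty$ imposes no restriction.

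**Definition 1 (Replay Learning)** *A $p$-pass learner with memory $S$ reads the trace from beginning to end $p$ times, holding at most $S$ bits. It then computes a model from its memory. Whenever a consistent model exists, the output must be consistent with probability at least $2/3$. Let $S(n,m,k,p)$ be the least memory that suffices for all traces of gap at most $k$, of any length.*

**Example 2** *A lamp is off. The agent executes $a$ and $b$, and sees the lamp on. It executes $c$ and sees the lamp off. Finally, it executes $b$ and sees the lamp still off. The first part shows that $b$ does not turn the lamp off. The last part shows that $b$ does not turn it on. Only now does the first part reveal that $a$ turns the lamp on.*

Write $\beta(w,k)=\sum_{j=0}^{\min(k,w)}\binom wj$.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $m\ge4$, $2\le k\le\infty$ and $1\le p\le m$,*
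$$\frac{c\,n}{m^3}\,\beta(\lceil m/p\rceil,k)\ \le\ S(n,m,k,p)\ \le\ C\,nm^4\,\beta(\lceil m/p\rceil,k).$$
*The upper bound is attained by a deterministic learner that also detects inconsistent traces.*

For fixed $k$ and $p=\lceil m^\alpha\rceil$ with $0\le\alpha<1$, the memory is $n\cdot m^{(1-\alpha)k\pm O(1)}$. For $k=\infty$ it is $n\,2^{m/p}\,m^{\pm O(1)}$. In the latter case, memory $n\cdot\mathrm{poly}(m)$ is possible if and only if $p=\Omega(m/\log m)$. The lower bound for $p=1$ applies to every exact representation of SLAF's transition belief state, since such a representation determines a consistent model.

Section 3 proves the upper bound, and Section 4.1 proves the lower bound.

## 3 Logical Closure in Few Passes

### 3.1 Representing Observations by Rules

A *rule system* over $\mathcal A$ consists of a finite set $H$ of *heads*, a monotone map $\kappa:2^H\to2^{\mathcal A}$, and rules $B\to e$ with *body* $B\subseteq\mathcal A$ and head $e\in H$. A set $F\subseteq H$ is *closed* if, for every rule, $B\subseteq\kappa(F)$ implies $e\in F$. The set $H$ is closed, and intersections of closed sets are closed. Hence there is a least closed set, which we denote by $F^*$.

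Fix a fluent $f$, and let
$$H=(\mathcal A\times\{0,1\})\cup\{\bot\},\qquad \kappa(F)=\{a\mid (a,0)\in F\text{ and }(a,1)\in F\}.$$
A model satisfies the head $(a,\sigma)$ if $R(a,f)\in\{\sigma,\circ\}$. It never satisfies $\bot$. It satisfies $B\to e$ if it satisfies $e$ or some action in $B$ does not keep $f$.

Each observation of $f$, say with value $\sigma$, ends a *segment*. The segment consists of the actions executed since the previous observation of $f$, or since the start if there is none. List its distinct actions as $b_1,\dots,b_r$ by last occurrence, most recent first. We emit the rules
$$\{b_1,\dots,b_{j-1}\}\to(b_j,\sigma)\qquad(1\le j\le r).$$
If the previous observation of $f$ exists and has value $1-\sigma$, we also emit $\{b_1,\dots,b_r\}\to\bot$. All bodies have size at most $\min(k,m)$. The rules can be generated online with $O(m\log m)$ bits.

**Lemma 4**

1. *A model is consistent with the trace if and only if, for every fluent, it satisfies the rules emitted for that fluent.*
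2. *Any set of rules over these heads is satisfiable if and only if $\bot\notin F^*$. In that case, satisfying effects can be read off from $F^*$.*

*Proof.* (1) The fluents can be checked separately. In a segment, let $j$ be least with $R(b_j,f)\ne\circ$. If $j$ exists, then $f$ ends the segment with value $R(b_j,f)$, and the segment's rules hold exactly when this value is $\sigma$. Otherwise $f$ is unchanged, and the rules hold unless the segment began with an observation of $1-\sigma$. For the first segment we may choose the initial value to be $\sigma$. The claim follows by induction over the segments.

(2) If $R$ satisfies the rules, then the set of heads it satisfies is closed and omits $\bot$. Conversely, suppose $\bot\notin F^*$. Put $R(a,f)=\circ$ if both heads of $a$ are in $F^*$, put $R(a,f)=1$ if only $(a,1)$ is, and put $R(a,f)=0$ otherwise. The actions that keep $f$ are exactly $\kappa(F^*)$, and all heads in $F^*$ are satisfied. Since $F^*$ is closed, all rules hold. ∎

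### 3.2 Weighted Cells

We now consider an arbitrary rule system with $h=|H|$ heads and bodies of size at most $k$, where $1\le k\le m$. The algorithm reasons about candidates for the set $X^*=\kappa(F^*)$.

Fix $0<\lambda\le1$. A family $\mathcal C\subseteq2^{\mathcal A}$ is a *cell* if it is empty, or if it has a least member $L$ and
$$L\subseteq Y'\subseteq Y\in\mathcal C\quad\Longrightarrow\quad Y'\in\mathcal C.$$
Its *weight* is
$$\|\mathcal C\|=\sum_{Y\in\mathcal C}\lambda^{|Y\setminus L|}.$$
The empty cell has weight $0$, and **every nonempty cell has weight at least $1$**. For a set $B$ and a family of sets $D$, define
$$\mathcal C[B]=\{Y\in\mathcal C\mid B\subseteq Y\},\qquad \mathcal C-D=\{Y\in\mathcal C\mid Y\text{ contains no member of }D\}.$$

**Lemma 5** *If $\mathcal C$ is a cell, then so are $\mathcal C[B]$ and $\mathcal C-D$. Moreover:*

1. *$\|(\mathcal C-D)[B]\|$ does not increase when $D$ or $B$ is enlarged.*
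2. *If $|B|\le k$, then $\|\mathcal C-\{B\}\|\le\|\mathcal C\|-\lambda^k\|\mathcal C[B]\|$.*

*Proof.* Assume that $\mathcal C$ is nonempty, with least member $L$. When nonempty, $\mathcal C[B]$ has least member $L\cup B$, and $\mathcal C-D$ has least member $L$. Both inherit the defining implication, so both are cells.

(1) Enlarging $D$ removes members from $(\mathcal C-D)[B]$. The least member stays the same unless the cell becomes empty, so the weight cannot increase. For $B\subseteq B'$, the map
$$Y\mapsto (L\cup B)\cup\bigl(Y\setminus(L\cup B')\bigr)$$
sends $(\mathcal C-D)[B']$ into $(\mathcal C-D)[B]$. It is injective, because adding $B'$ recovers $Y$. It preserves the number of elements outside the least member, and hence each term of the weight.

(2) The cell $\mathcal C$ is the disjoint union of $\mathcal C-\{B\}$ and $\mathcal C[B]$. Therefore
$$\|\mathcal C\|=\|\mathcal C-\{B\}\|+\lambda^{|B\setminus L|}\,\|\mathcal C[B]\|,$$
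and $\lambda^{|B\setminus L|}\ge\lambda^k$. ∎

### 3.3 Presuming Heads

Let $w=\lceil m/p\rceil$. Choose $\lambda=1$ if $k\ge w/2$, and $\lambda=k/(w-k)$ otherwise. Then
$$(1+\lambda)^w\lambda^{-k}\le(w+1)\,\beta(w,k).\tag{1}$$
In the first case this holds because $\beta(w,k)\ge2^{w-1}$. In the second case, $\binom wk\lambda^k$ is the largest of the $w+1$ terms in the expansion of $(1+\lambda)^w$. Set
$$\Gamma=2(1+\lambda)^w,\qquad W_i=(1+\lambda)^m\,\Gamma^{-i},\qquad\theta_i=W_i/h.$$
Since $pw\ge m$, we have $W_p<1$.

Figure 1 presents the algorithm. Pass $i$ uses a list $\mathcal L_{i-1}$ of cells, which may overlap, through the function
$$V_i(D,B)=\sum_{\mathcal C\in\mathcal L_{i-1}}\|(\mathcal C-D)[B]\|.$$
The lists are represented implicitly, as the proof explains.

> **PROCEDURE Replay-Closure**
>
> 1. Let $\mathcal L_0$ consist of the single cell $2^{\mathcal A}$.
> 2. For $i=1,\dots,p$:
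>    - (a) Set $D_e\leftarrow\emptyset$ for every head $e$.
>    - (b) Read the rules. On reading $B\to e$, add $B$ to $D_e$ if $V_i(D_e,B)\ge\theta_i$.
>    - (c) Set $F_i\leftarrow\emptyset$, and let $\mathcal L_i$ be the empty list.
>    - (d) While some $e\notin F_i$ has $V_i(D_e,\kappa(F_i))<\theta_i$, choose the first such $e$. Append $(\mathcal C-D_e)[\kappa(F_i)]$ to $\mathcal L_i$ for every $\mathcal C\in\mathcal L_{i-1}$. Then add $e$ to $F_i$.
> 3. Return $F_1\cap\dots\cap F_p$.

**Figure 1.** Computing the least closed set in $p$ passes.

Step (d) presumes a head when the candidates that could make it the first wrong presumption have small weight. Those candidates are handed to the next pass.

**Theorem 6** *For $1\le p\le m$, Replay-Closure returns $F^*$. It can be implemented with $O(m^2h^2\beta(w,k))$ bits, apart from the space needed to evaluate $\kappa$.*

*Proof.* We establish four claims.

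*Claim 1: The total weight of $\mathcal L_i$ is at most $W_i$.* For $i=0$ this is the binomial theorem. For $i\ge1$, step (d) runs at most $h$ times, and each time it appends cells of total weight less than $\theta_i$.

*Claim 2: In each pass, $|D_e|\le h\Gamma\lambda^{-k}$ for every $e$.* The quantity $V_i(D_e,\emptyset)$ is nonnegative and is initially at most $W_{i-1}$. By Lemma 5(2), each addition to $D_e$ lowers it by at least $\lambda^k\theta_i=\lambda^kW_{i-1}/(h\Gamma)$.

*Claim 3: $F^*\subseteq F_i$ for every $i$.* At the end of step (b), every rule $B\to e$ satisfies $V_i(D_e,B)<\theta_i$. If the body was stored, the value is $0$. If it was discarded, the inequality held at that moment, and it persists by Lemma 5(1).

Now suppose $B\subseteq\kappa(F_i)$ when step (d) ends. Lemma 5(1) gives $V_i(D_e,\kappa(F_i))<\theta_i$. Since the loop has ended, $e\in F_i$. Thus $F_i$ is closed, and it contains $F^*$.

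*Claim 4: If $X^*$ belongs to a cell of $\mathcal L_{i-1}$ and $F_i\ne F^*$, then $X^*$ belongs to a cell of $\mathcal L_i$.* Let $X^*\in\mathcal C\in\mathcal L_{i-1}$. By Claim 3, step (d) adds some head outside $F^*$. Let $e$ be the first such head, and let $F$ be the set of heads added before it. Then $F\subseteq F^*$, so $\kappa(F)\subseteq X^*$. Since $F^*$ is closed and omits $e$, the set $X^*$ contains no member of $D_e$. Hence $X^*\in(\mathcal C-D_e)[\kappa(F)]$, which is a cell of $\mathcal L_i$.

*Correctness.* Suppose that every $F_i$ differs from $F^*$. Claim 4 then places $X^*$ in a cell of $\mathcal L_p$. That cell has weight at least $1>W_p$, contradicting Claim 1. So some $F_i$ equals $F^*$, and by Claim 3 the intersection equals $F^*$.

*Memory.* For every pass we retain the families $D_e$ and the order in which step (d) added heads. By Claim 2, inequality (1), and $p(w+1)\le3m$, the number of retained bodies is at most
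$$ph^2\Gamma\lambda^{-k}\le6mh^2\beta(w,k).$$
Each body takes $O(m)$ bits.

A cell of $\mathcal L_i$ is named by a sequence $(e_1,\dots,e_i)$ with $e_j\in F_j$. The retained data determine whether a given $Y$ belongs to that cell. If the cell is nonempty, its least member is the union of the $i$ sets $\kappa(\cdot)$ used to form it. We can therefore evaluate $V_i$ by enumerating names and sets $Y$, reusing the same space. The numerator and denominator of $\lambda$ are at most $m$, so the enumeration and exact arithmetic need $O(m\log(2mh))$ further bits. ∎

To obtain the upper bound of Theorem 3, replace $k$ by $\min(k,m)$ and run one copy of the procedure for each fluent, with $h=2m+1$. Lemma 4 then produces a consistent model or shows that none exists.

The running time is $2^{O(m)}$ per fluent and step. Indeed, by Claim 1 each list has at most $2^m$ nonempty cells, and a depth-first enumeration can skip the descendants of empty cells.

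The same passes also answer the usual filtering questions.

**Corollary 7** *Under the assumptions of Theorem 3, $p$ passes and $O(nm^5\beta(\lceil m/p\rceil,k))$ bits suffice to find all possible effects of each action on each fluent, and all possible final values of each fluent.*

*Proof.* Run $O(m)$ further copies per fluent, each testing one assumption by Lemma 4(2). To assume $R(a,f)=\circ$, add the rules $\emptyset\to(a,0)$ and $\emptyset\to(a,1)$. To assume $R(a,f)=\sigma$, add $\emptyset\to(a,\sigma)$ and $\{a\}\to\bot$. To assume a final value that was not observed, add it to the last observation. ∎

## 4 Limits of Replay

### 4.1 Always-Executable STRIPS Actions

Let
$$u=\lfloor(m-4)/p\rfloor,\qquad r=\min(k-2,\lfloor u/2\rfloor),\qquad N=\binom ur.$$
We use two control actions $c_0,c_1$, disjoint layers $A_1,\dots,A_p$ of $u$ actions each, and a last layer $A_{p+1}=\{z_0,z_1\}$. Put $\sigma_i=i\bmod2$.

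For $1\le i\le p$, let $\mathcal K_i$ be the family of $r$-subsets of $A_i$. Let $\mathcal K_0=\{\emptyset\}$ and $\mathcal K_{p+1}=\{\{z_0\},\{z_1\}\}$. For every fluent $f$, take arbitrary tables $\tau_i^f:\mathcal K_i\to\mathcal K_{i+1}$ for $0\le i\le p$. They define a path
$$v_0^f=\emptyset,\qquad v_{i+1}^f=\tau_i^f(v_i^f).$$

We build the trace from *probes*. The probe $[\alpha;\,x;\,G,\gamma]$ first executes $c_\alpha$ and observes that all fluents have value $\alpha$. It then executes the action sequence $x$. Its only further observation comes at the end of $x$, and says that the fluents in $G$ have value $\gamma$. The trace starts with an empty observation and consists of the following probes, in order.

1. $[\sigma_i;\,b;\,\mathcal P,\sigma_i]$, for all $1\le i\le p+1$ and $b\in A_i$.
2. $[1-\sigma_{p+1};\,z_0z_1;\,\mathcal P,\sigma_{p+1}]$.
3. For $i=p,p-1,\dots,0$, a block containing $[\sigma_i;\,bK;\,\{f\},\sigma_i]$ for all $f\in\mathcal P$, $K\in\mathcal K_i$ and $b\in\tau_i^f(K)$. Here $bK$ is $b$ followed by the actions of $K$ in a fixed order.

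A fluent is absent from at most $r+1\le k-1$ consecutive observations. The trace therefore has gap at most $k$.

**Lemma 8** *The trace has a consistent model.*

*Proof.* Let $c_\alpha$ set all fluents to $\alpha$. Let $b\in A_i$ keep $f$ if $b\in v_i^f$, and set $f$ to $\sigma_i$ otherwise. The probes of types 1 and 2 are satisfied.

Consider a probe of type 3. If $K=v_i^f$, then all actions of $bK$ keep $f$. Otherwise $K\not\subseteq v_i^f$, because the two sets have equal size. Then some action of $K$ sets $f$ to $\sigma_i$, and no action of $K$ sets it to $1-\sigma_i$. In both cases the final value is $\sigma_i$. ∎

**Lemma 9** *In every consistent model, and for every $f$, exactly one of $z_0,z_1$ keeps $f$. It is the member of $v_{p+1}^f$.*

*Proof.* We show by induction that all actions in $v_i^f$ keep $f$. This is vacuous for $i=0$. Let $b\in v_{i+1}^f$. The type 3 probe with $K=v_i^f$ shows that $b$ does not set $f$ to $1-\sigma_i$. The type 1 probe for $b$ shows that it does not set $f$ to $1-\sigma_{i+1}=\sigma_i$. So $b$ keeps $f$. Finally, the type 2 probe shows that $z_0$ and $z_1$ do not both keep $f$. ∎

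Now give player $i$ the tables $\tau_i=(\tau_i^f)_{f\in\mathcal P}$, and choose all table entries independently and uniformly. In each of $p$ rounds, the players write $S$ bits each on a shared board, in the order $p,p-1,\dots,0$.

**Lemma 10** *Suppose a deterministic protocol of this form computes all the $v_{p+1}^f$ from the final board with probability at least $2/3$. Then $S\ge nN/(18p^3)$.*

*Proof.* Let $\Pi_i$ be the board after $i$ rounds. Fix $f$ and omit it from the path notation. Let $\varepsilon_i^f$ be the expected total variation distance from uniform of the law of $v_{i+1}$ given $(\Pi_i,v_1,\dots,v_i)$. Then $\varepsilon_0^f=0$.

Conditioned on any prefix of the board and any initial part of the path, the players' inputs remain independent. This is because each message, and each equation $\tau_j^f(v_j)=v_{j+1}$, restricts the input of a single player.

Fix $1\le i\le p$, and let $\Pi'$ be the board just after player $i$ speaks in round $i$. Independence has two consequences.

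- Player $i-1$ is silent between $\Pi_{i-1}$ and $\Pi'$. So $v_i$ has the same law given $(\Pi',v_1,\dots,v_{i-1})$ as given $(\Pi_{i-1},v_1,\dots,v_{i-1})$.
- The rest of round $i$ and the values $v_1,\dots,v_i$ restrict only players below $i$. So $\tau_i$ has the same law given $(\Pi_i,v_1,\dots,v_i)$ as given $\Pi'$.

Let $d^f(K)\in[0,1]$ be the distance from uniform of the law of $\tau_i^f(K)$ given $\Pi'$. The second consequence gives the equality below, and the first gives the inequality:
$$\varepsilon_i^f=\mathbb E\,d^f(v_i)\le\varepsilon_{i-1}^f+\frac1N\sum_{K\in\mathcal K_i}\mathbb E\,d^f(K).\tag{2}$$

Given the preceding board, a message of any other player is independent of $\tau_i$. The chain rule therefore gives $I(\tau_i;\Pi')\le pS$. By Pinsker's inequality and the independence of the table entries,
$$2\sum_{f,K}\mathbb E\bigl[d^f(K)^2\bigr]\le\sum_{f,K}I(\tau_i^f(K);\Pi')\le I(\tau_i;\Pi')\le pS.$$
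Average (2) over $f$, apply Cauchy–Schwarz, and sum over $i$. This yields
$$\frac1n\sum_f\varepsilon_p^f\le p\sqrt{\frac{pS}{2nN}}.$$
A guess of $v_{p+1}^f$ made from $\Pi_p$ is right with probability at most $\frac12+\varepsilon_p^f$. Hence $\varepsilon_p^f\ge1/6$ for every $f$, and the bound follows. ∎

*Proof of the lower bound in Theorem 3.* The players simulate a learner. Player $i$ supplies block $i$ and writes the resulting memory on the board. Player $p$ also supplies the probes of types 1 and 2. By Lemmas 8 and 9, the output reveals all the $v_{p+1}^f$ with probability at least $2/3$. Fixing the learner's random choices by averaging, we obtain $S\ge nN/(18p^3)$ from Lemma 10.

It remains to compare $N$ with $\beta(w,k)$, where $w=\lceil m/p\rceil\le u+4$. Adding one element to the ground set at most doubles $\beta$. Every set of size at most $k$ arises from a set of size at most $k-2$ by adding at most two elements. Finally, $N$ is the largest term of $\beta(u,k-2)$. Thus
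$$\beta(w,k)\le16\,\beta(u,k)\le16(u+1)^2\beta(u,k-2)\le16(u+1)^3N.$$
Since $p(u+1)\le2m$, we conclude that $S\ge n\beta(w,k)/(2304\,m^3)$. ∎

**Corollary 11 (Horn Satisfiability)** *Let $m,k,p$ be as in Theorem 3, and let $\beta=\beta(\lceil m/p\rceil,k)$. Consider streams of Horn clauses in $m$ variables, with at most $k$ negative literals per clause. Satisfiability can be decided deterministically in $p$ passes with $O(m^4\beta)$ bits. Every $p$-pass algorithm with error at most $1/3$ needs $\Omega(\beta/m^3)$ bits.*

*Proof.* Let $\mathcal A$ be the set of variables. For the upper bound, apply Theorem 6 with $H=\mathcal A\cup\{\bot\}$ and $\kappa(F)=F\setminus\{\bot\}$. For the lower bound, take $n=1$. Player $i$ supplies the clauses $\bigwedge K\Rightarrow b$ for $K\in\mathcal K_i$ and $b\in\tau_i(K)$. Their least model is $v_1\cup\dots\cup v_{p+1}$. With the clause $\neg z_0$ added, the formula is satisfiable exactly when $v_{p+1}=\{z_1\}$. Lemma 10 and the comparison above finish the proof. ∎

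### 4.2 Conditional Effects and Action Failures

Two broader action classes are treated in [1]. In the first, effects may depend on the current state. In the second, an action whose precondition is false leaves the state unchanged, and its failure is reported. Definition 1 applies to both classes, but the trade-off of Theorem 3 holds for neither.

**Theorem 12** *With no bound on the gap, a $p$-pass learner needs*

1. *$\Omega(2^{m/3}/p)$ bits for always-executable deterministic actions with conditional effects, even with one fluent;*
2. *$\Omega(2^{m/4}/p)$ bits for STRIPS actions with reported failures, even with two fluents $f,g$ and a single action that can fail, whose precondition $f\wedge g$ is known.*

*Proof.* Two players hold sets $U,U'\subseteq\{0,1\}^t$. Deciding whether they intersect, with error at most $1/3$, requires $\Omega(2^t)$ bits of communication, even with shared randomness [8].

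Every probe below starts with an action $c$, after which all fluents are observed false. There are actions $x_i^0,x_i^1$ for $1\le i\le t$. The probe *excluding* $s\in\{0,1\}^t$ executes $x_1^{s_1}\cdots x_t^{s_t}$ and observes $f$. The first player excludes every $s\notin U$, and the second excludes every $s\notin U'$. We prefix fixed probes with two properties.

- (i) Every consistent model determines a string $s$ such that each $x_i^{s_i}$ leaves $f$ false when it is false.
- (ii) For every $s$, the fixed probes admit a model in which $c$ makes all fluents false, each $x_i^{s_i}$ keeps $f$, and each $x_i^{1-s_i}$ makes $f$ true.

The string in (i) cannot have been excluded, so it lies in $U\cap U'$. By (ii), a consistent model exists whenever $U\cap U'\ne\emptyset$. The players run the learner, share its final memory, decode $s$, and each report whether $s$ is in their set. They answer "disjoint" if decoding or either test fails. This uses at most $2pS+2$ bits, so $S=\Omega(2^t/p)$.

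(1) Let $t=\lfloor(m-1)/3\rfloor$, and add actions $y_1,\dots,y_t$. The fixed probes observe $\neg f$ after $x_i^0y_i$, and $f$ after $x_i^1y_i$. Hence $x_i^0$ and $x_i^1$ act differently on the state $\neg f$, which gives (i). For (ii), let $y_i$ keep $f$ if $s_i=0$, and toggle $f$ if $s_i=1$.

(2) Let $t=\lfloor(m-2)/4\rfloor$. Add actions $y_i^0,y_i^1$, and an action $d$ with precondition $f\wedge g$. For each $i$, one fixed probe executes $x_i^0x_i^1y_i^0y_i^1$. After its last three actions it observes $f\wedge\neg g$, $f$ and $f\wedge g$, respectively. For each $j\in\{0,1\}$, another probe executes $x_i^jy_i^j$ and reports that $d$ fails.

The first probe shows that neither $y_i^0$ nor $y_i^1$ makes $f$ false, and that at least one of them makes $g$ true. Choose $s_i$ so that $y_i^{s_i}$ does. The failure after $x_i^{s_i}y_i^{s_i}$ then shows that $x_i^{s_i}$ does not make $f$ true, which gives (i). For (ii), let $y_i^{s_i}$ make $g$ true, and let all unspecified effects be $\circ$. ∎

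## 5 Conclusions

For always-executable STRIPS actions, the memory needed to find a consistent model is $n\,\beta(\lceil m/p\rceil,k)$, up to a fixed polynomial factor in $m$. The dependence on observation frequency in [1] is therefore not caused by its representation or by keeping all models. Replay does reduce it, and $\Theta(m/\log m)$ passes are necessary and sufficient for polynomial memory when observations may be arbitrarily sparse. With conditional effects or action failures, no polynomial number of passes achieves this.

Two questions remain open. Our bounds differ by a factor $O(m^7)$, which matters when $k$ is a small constant. Also, Replay-Closure evaluates weights by enumeration, and we do not know whether its memory bound can be met in time polynomial in that bound and the length of the trace.
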